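# An inner-product Armijo rule can slow down the modified subgradient extragradient method: sharp rates for strongly monotone Hölder operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Cho treat bilevel variational inequalities with non-Lipschitz operators by an inertial modified subgradient extragradient method whose Armijo rule tests an inner product instead of a norm. We determine the worst-case rate of this algorithm when the lower-level operator is strongly monotone and Hölder continuous of order $\nu\in(0,1)$. The weights $\alpha_n$ are assumed to decrease regularly, as $1/(n+1)$ does, and the inertial tolerances are $O(\alpha_n^2)$. For all admissible values of the other parameters, the worst error from iteration $N$ onward has order $\alpha_N^r$ with $r=\min\{\nu,1/(2\nu^2-6\nu+5)\}$. Without constraints, $r=\min\{\nu,1/(3-2\nu)\}$. The classical norm rule guarantees $r=\nu$, so the more permissive rule is polynomially slower when $\nu>1-1/\sqrt2$ and $\nu>1/2$, respectively. The matching examples lie in $\mathbb R^3$ and depend on $N$, and in the constrained case the value of the operator at the solution is unrestricted. For $\nu>1/2$, a polynomial loss also occurs on one fixed planar problem.

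**Keywords:** Bilevel variational inequality; Extragradient method; Armijo stepsize; Hölder continuous operator; Lower bound

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset\mathcal H$. We begin with the classes of operators used below.

**Definition 1.1.** An operator $M:\mathcal H\to\mathcal H$ is

(i) *$m$-strongly monotone*, where $m>0$, if $\langle Mx-My,x-y\rangle\ge m\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $m=0$;

(ii) *$(\nu,H)$-Hölder continuous* if $\|Mx-My\|\le H(\|x-y\|^\nu+\|x-y\|)$ for all $x,y$.

The linear term in (ii) makes the two properties compatible at large distances. Given operators $M$ and $F$, the bilevel variational inequality problem is to

$$\text{find }p\in\Omega\text{ such that }\langle Fp,y-p\rangle\ge0,\quad\forall y\in\Omega,\tag{BVIP}$$

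where $\Omega$ is the solution set of the lower-level problem

$$\text{find }p\in C\text{ such that }\langle Mp,y-p\rangle\ge0,\quad\forall y\in C.\tag{VIP}$$

The extragradient method of Korpelevich [2] moves from a point $w$ to a predictor $y=P_C(w-\lambda Mw)$ and then corrects $w$ using $My$. Censor, Gibali and Reich [3] showed that the second projection can be taken onto a half-space. The projection and contraction methods of He [4], Sun [5], and Solodov and Tseng [6] compute the length of the correction from the values already observed. Dong, Jiang and Gibali [7] combined these two ideas in the modified subgradient extragradient method. Thong and Hieu [9] applied it to (BVIP) by adding the hybrid steepest descent step of Yamada [8].

When no Lipschitz constant is available, $\lambda$ can be found by backtracking. The classical test, which goes back to Khobotov [10] and is used in [7], bounds $\lambda\|Mw-My\|$. To handle uniformly continuous operators, Tan and Cho [1, Algorithm 2.2] test only $\lambda\langle Mw-My,w-y\rangle$. A test of this kind already appears in [6]. At any given point it accepts a stepsize at least as large as the classical one.

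Rates are known for several related methods. Cai, Gu and He [11] proved an ergodic rate for projection and contraction methods with Lipschitz operators. Extragradient and mirror prox methods for Hölder operators are analyzed in [12,13]. Yoon, Choudhury, Greenberg and Loizou [14] study a correction step of the present type for monotone equations, including Hölder ones. The results of [1] contain no rate, and we know of no lower bound that measures the effect of the inner-product test.

This raises the question of how fast the algorithm of [1] can be guaranteed to converge, and whether its larger stepsizes help. We answer it for strongly monotone Hölder operators. For $\nu\in(0,1)$ put

$$\kappa_0=\frac{1-\nu}{\nu},\qquad\kappa_1=\max\{\kappa_0,\,2(1-\nu)\},\qquad\kappa_2=\max\{\kappa_0,\,2(1-\nu)(2-\nu)\}.$$

Under Assumptions (A1)–(A4) below, the error is $O(\alpha_n^{1/(1+\kappa)})$, with $\kappa$ as in Table 1. If the inertial and upper-level steps are removed, it is $O(n^{-1/\kappa})$. Our main result is that the last two rows are sharp in the worst case.

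**Table 1.** Convergence exponents.

| Test | Feasible set | $\kappa$ | $1/(1+\kappa)$ | Value at $\nu=3/4$ |
|---|---|---|---|---|
| norm | arbitrary | $\kappa_0$ | $\nu$ | $3/4$ |
| inner product | $C=\mathcal H$ | $\kappa_1$ | $\min\{\nu,1/(3-2\nu)\}$ | $2/3$ |
| inner product | arbitrary | $\kappa_2$ | $\min\{\nu,1/(2\nu^2-6\nu+5)\}$ | $8/13$ |

The loss arises because the inner-product test does not see the skew part of $M$. It may accept a long prediction step, after which the correction has to be very short.

We close this section with two lemmas. The second turns linear examples into Hölder examples. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 1.1** ([8]). *Let $F$ be $\beta$-strongly monotone and $L_F$-Lipschitz continuous, and let $\gamma\in(0,2\beta/L_F^2)$. For $\alpha\in(0,1]$, the mapping $I-\alpha\gamma F$ is $(1-\alpha\eta_F)$-Lipschitz continuous, where $\eta_F=1-\sqrt{1-\gamma(2\beta-\gamma L_F^2)}\in(0,1]$.*

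**Lemma 1.2.** *Let $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta\ge0$, and let $\rho>0$. There is a monotone mapping $B=B_{\zeta,\rho}:\mathbb C\to\mathbb C$ such that $Bf=\zeta f$ for $|f|\le\rho$ and, for all $f,f'$,*

$$|Bf|\le11|\zeta|\rho,\qquad|Bf-Bf'|\le22|\zeta|\min\{|f-f'|,\rho\}\le22|\zeta|\rho^{1-\nu}|f-f'|^\nu .$$

**Proof.** Let $\Pi_r$ be the projection onto the disk $|f|\le r$. Let $\varphi$ equal $1$ on $[0,2\rho]$, equal $0$ on $[4\rho,\infty)$, and be affine in between. Set

$$Bf=(\operatorname{Re}\zeta)\Pi_\rho f+i(\operatorname{Im}\zeta)\varphi(|f|)f+2|\zeta|(\Pi_{4\rho}f-\Pi_\rho f).$$

The three terms are bounded by $|\zeta|\rho$, $4|\zeta|\rho$ and $6|\zeta|\rho$. Their Lipschitz constants are at most $|\zeta|$, $2|\zeta|$ and $2|\zeta|$. This gives the estimates.

The first and third terms are gradients of convex radial functions. The symmetric part of the Jacobian of the second term vanishes off the annulus $2\rho\le|f|\le4\rho$, and has norm at most $|\zeta|$ inside it. There the Jacobian of the third term has eigenvalues $2|\zeta|$ and $2|\zeta|(1-\rho/|f|)\ge|\zeta|$. Thus the Jacobian of the Lipschitz mapping $B$ has positive semidefinite symmetric part almost everywhere, and $B$ is monotone. □

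## 2. The algorithm and its convergence analysis

In this section we state the algorithm and prove the upper bounds. We use the following assumptions.

(A1) The set $C\subset\mathcal H$ is nonempty, closed and convex.

(A2) The operator $M$ is $m$-strongly monotone and $(\nu,H)$-Hölder continuous, with $\nu\in(0,1)$. Hence $\Omega$ consists of one point $p$, which solves (BVIP).

(A3) The operator $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz continuous. The numbers $\|Fp\|$, $\|x_0-p\|$ and $\|x_1-p\|$ are at most $D$.

(A4) The sequence $\{\alpha_n\}\subset(0,1)$ is nonincreasing and tends to zero. For some $Q_0\ge1$ and all $n$, we have $\alpha_{n+1}^{-1}-\alpha_n^{-1}\le Q_0$ and $0\le\epsilon_n\le Q_0\alpha_n^2$.

---

**Algorithm 2.1** (Tan and Cho [1, Algorithm 2.2]).

**Initialization:** Choose $\theta,\sigma>0$, $\ell,\mu\in(0,1)$, $\delta\in(0,2/\mu)$, $\tau\in(\delta/2,1/\mu)$, $\gamma\in(0,2\beta/L_F^2)$ and $x_0,x_1\in\mathcal H$.

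**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\theta$ otherwise.

**Step 2.** Set $y_n=P_C(w_n-\tau\lambda_nMw_n)$, where $\lambda_n$ is the largest of $\sigma,\sigma\ell,\sigma\ell^2,\dots$ for which

$$\lambda_n\langle Mw_n-My_n,w_n-y_n\rangle\le\mu\|w_n-y_n\|^2.\tag{I}$$

**Step 3.** If $w_n=y_n$, set $z_n=w_n$. Otherwise set $z_n=P_{T_n}(w_n-\delta\lambda_n\chi_nMy_n)$, where

$$T_n=\{x:\langle w_n-\tau\lambda_nMw_n-y_n,x-y_n\rangle\le0\},$$

$$c_n=w_n-y_n-\tau\lambda_n(Mw_n-My_n),\qquad\chi_n=\frac{\langle w_n-y_n,c_n\rangle}{\|c_n\|^2}.$$

**Step 4.** Set $x_{n+1}=z_n-\alpha_n\gamma Fz_n$.

---

**Remark 2.1.** We adopt the following conventions.

- The *norm rule* replaces (I) by the stronger test
$$\lambda_n\|Mw_n-My_n\|\le\mu\|w_n-y_n\|.\tag{N}$$
Test (I) is meant unless (N) is mentioned. The *basic method* omits Steps 1 and 4, so that $w_n=x_n$ and $x_{n+1}=z_n$.
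- We write $\bar a=\tau\sigma$, $\omega=\tau\mu\in(0,1)$ and $\eta=\delta/\tau\in(0,2)$, and drop the index when discussing one iteration. The trial steps $a=\tau\lambda$ run through $\bar a,\bar a\ell,\bar a\ell^2,\dots$. Test (I) becomes $a\langle Mw-My,w-y\rangle\le\omega\|w-y\|^2$, and $z=P_T(w-tMy)$ with $t=\eta a\chi$.
- The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants depending only on $\nu$, the parameters of the algorithm and, in this section, $m,H,D,\beta,L_F$. In particular, they do not depend on $\|Mp\|$.
- All the sequences used in the experiments of [1] satisfy (A4). This assumption implies
$$\alpha_n^{-1}\lesssim n,\qquad1\le\alpha_n/\alpha_{n+j}\le1+Q_0j\alpha_n.\tag{2.1}$$

The first lemma is the contraction inequality of [7, Lemma 3.3], with the strong monotonicity term retained.

**Lemma 2.1.** *Let $M$ be $m$-strongly monotone and let $p\in\Omega$. Suppose that $a\le\bar a$ passes (I) and $d:=\|w-y\|>0$. Then*

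$$(1-\omega)d^2\le\langle w-y,c\rangle\le d^2,\qquad0<\chi\le(1-\omega)^{-1},\tag{2.2}$$

$$\|z-p\|^2\le\|w-p\|^2-\eta(2-\eta)\chi^2\|c\|^2-2mt\|y-p\|^2\le(1-k_0t)\|w-p\|^2,\tag{2.3}$$

*where $k_0>0$ depends only on $m,\bar a,\omega,\eta$.*

**Proof.** Test (I) and monotonicity give the first two inequalities in (2.2). They imply $\|c\|\ge(1-\omega)d$, and the bound on $\chi$ follows. Since $p\in C\subset T$, the projection inequality yields

$$\|z-p\|^2\le\|w-p\|^2-\|w-z\|^2-2t\langle My,z-y\rangle-2t\langle My,y-p\rangle.$$

From $z\in T$ we get $a\langle My,z-y\rangle\ge\langle c,z-y\rangle$. Hence

$$-2t\langle My,z-y\rangle\le2\eta\chi\langle c,w-z\rangle-2\eta\chi^2\|c\|^2\le\|w-z\|^2-\eta(2-\eta)\chi^2\|c\|^2.$$

Also $\langle My,y-p\rangle\ge m\|y-p\|^2$. This proves the first part of (2.3). The second follows from $\chi^2\|c\|^2\ge(1-\omega)td^2/(\eta\bar a)$ and $d^2+\|y-p\|^2\ge\frac12\|w-p\|^2$. □

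**Lemma 2.2.** *Suppose that (A1) and (A2) hold and $0<e:=\|w-p\|\lesssim1$. Then the line search terminates, $w\ne y$, and $t\gtrsim e^\kappa$, with $\kappa$ as in Table 1.*

**Proof.** Consider any trial step $a$, and put $d=\|w-y\|$. Since $p=P_C(p-aMp)$, we have $d\le2e+\bar a\|Mw-Mp\|\lesssim1$. Consequently $\|Mw-My\|\lesssim d^\nu$.

We next adapt the classical error bound argument (cf. [15]). The definitions of $y$ and $p$ give

$$a\langle Mw-Mp,y-p\rangle\le\langle w-y,y-p\rangle\le de.$$

Therefore $me^2\le de/a+\|Mw-Mp\|d$, and so

$$d\gtrsim\min\{ae,\,e^{2-\nu}\}.\tag{2.4}$$

If $C=\mathcal H$, we have the better estimate $d=a\|Mw\|\ge mae$.

A step rejected by either test satisfies $\omega d<a\|Mw-My\|$, hence $a\gtrsim d^{1-\nu}$. By (2.4) and $2-\nu\le1/\nu$, this forces $a\gtrsim e^{\kappa_0}$. Thus the search terminates, and the accepted step also satisfies $a\gtrsim e^{\kappa_0}$.

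Under (N) we have $\|c\|\le(1+\omega)d$, so $t\gtrsim a\gtrsim e^{\kappa_0}$. Under (I) we have $\|c\|\lesssim d+ad^\nu$, and (2.2) gives

$$t\gtrsim\min\{a,\,d^{2-2\nu}/a\}.$$

If $d\gtrsim ae$, the second entry is $\gtrsim a^{1-2\nu}e^{2-2\nu}$. This is $\gtrsim e^{2-2\nu}$ for $\nu\ge1/2$ and $\gtrsim e^{\kappa_0}$ for $\nu<1/2$. Hence $t\gtrsim e^{\kappa_1}$, which covers the case $C=\mathcal H$. If instead $d\gtrsim e^{2-\nu}$, the second entry is $\gtrsim e^{2(1-\nu)(2-\nu)}$. In both cases $t\gtrsim e^{\kappa_2}$. □

**Theorem 2.1.** *Suppose that (A1)–(A4) hold, and let $\kappa$ be as in Table 1. Then Algorithm 2.1 satisfies $\|x_n-p\|\lesssim\alpha_n^{1/(1+\kappa)}$, and the basic method satisfies $\|x_n-p\|\lesssim n^{-1/\kappa}$.*

**Proof.** Put $e_n=\|w_n-p\|$. Lemmas 1.1 and 2.1 give

$$e_{n+1}\le(1-\alpha_n\eta_F)\|z_n-p\|+(\gamma D+Q_0)\alpha_n,\qquad\|z_n-p\|\le e_n.$$

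Thus $e_n\le D_1$ for a constant $D_1$. Lemmas 2.1 and 2.2 now give constants $k,Q>0$ such that

$$e_{n+1}\le e_n-ke_n^{1+\kappa}+Q\alpha_n.$$

We decrease $k$ so that $x-kx^{1+\kappa}$ is increasing on $[0,D_1]$.

Let $b_n=\min\{D_1,A\alpha_n^{1/(1+\kappa)}\}$, with $A$ so large that $b_1=D_1$. By (2.1), $b_n-b_{n+1}\le Q_0D_1\alpha_n$ and $\alpha_n\le(1+Q_0)\alpha_{n+1}$. Assume that $e_n\le b_n$. If $b_{n+1}=D_1$, then $e_{n+1}\le b_{n+1}$. Otherwise

$$e_{n+1}\le b_{n+1}+(Q+Q_0D_1)\alpha_n-kA^{1+\kappa}\alpha_{n+1}\le b_{n+1},$$

provided that the constant $A$ is large enough. The first assertion follows, because $\|x_n-w_n\|\le\epsilon_n$.

For the basic method, $e_{n+1}\le e_n-ke_n^{1+\kappa}$. Hence $e_{n+1}^{-\kappa}\ge e_n^{-\kappa}+k\kappa$ as long as the errors are positive. This gives the second assertion. □

## 3. Theoretical examples and lower bounds

In this section, $\nu\in(0,1)$, the admissible parameters $\theta,\sigma,\ell,\mu,\delta,\tau$, and the sequences satisfying (A4) are arbitrary but fixed. Only the product $\gamma F$ enters the iteration, so we take $\gamma=1$ and $Fx=x-\bar x$. Then

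$$w_{n+1}=(1-\alpha_n)z_n+\alpha_n\bar x+\theta_{n+1}(x_{n+1}-x_n).\tag{3.1}$$

The last term is the projection of $\theta(x_{n+1}-x_n)$ onto the ball of radius $\epsilon_{n+1}\le Q_0\alpha_n^2$. In particular, it depends continuously on the iterates. In all our examples $p=0$.

### 3.1. Two planar examples

The mechanism is already visible for a linear operator, where the inner-product rule squares the condition number.

**Example 3.1.** Let $C=\{(s,u)\in\mathbb R^2:u\le0\}$ and $M(s,u)=(s+Ku,\,u-Ks)$, with $K$ large. For $w\ne y$, test (I) reads $a\le\omega$, so the accepted step does not depend on $K$. Put $b=1-a$. For $w=(s,0)$ with $s>0$, we obtain

$$y=(bs,0),\qquad T=C,\qquad c=as\,(b,aK),\qquad z=\Big(1-\frac{\eta ab^2}{b^2+a^2K^2}\Big)w.$$

The basic method therefore needs on the order of $K^2\log(1/\varepsilon)$ iterations to reduce the error by a factor $\varepsilon\le1/2$. Under (N) we have $t\gtrsim1/K$, so (2.3) shows that $O(K\log(1/\varepsilon))$ iterations suffice.

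**Remark 3.1.** In Example 3.1, the ratio $\|c\|/\|w-y\|$ tends to infinity with $K$. Moreover $\|z\|/\|w\|\to1$, while $\|w-y\|/\|w\|=a$ stays fixed. Thus the upper estimate in [1, Lemma 2.7] and the inequality in [1, Lemma 2.8], which are valid under (N), fail under (I). This does not contradict the convergence asserted in [1, Theorem 2.2].

Repeating this example on a sequence of scales gives one Hölder operator that does not depend on the parameters of the algorithm.

**Theorem 3.1.** *Let $C=\{(s,u):u\le0\}$ and $\bar x=(1,0)$. There is an operator $M$ on $\mathbb R^2$, depending only on $\nu$ and satisfying (A2), such that Algorithm 2.1 satisfies*

$$\limsup_{n\to\infty}\alpha_n^{-1/(3-2\nu)}\|x_n-p\|>0$$

*for all $x_0,x_1$ on the line $u=0$.*

For $\nu>1/2$, this is polynomially slower than the rate $O(\alpha_n^\nu)$ of the norm rule on the same problem.

**Proof.** For $j\ge1$ put $e_j=2^{-(4/\nu)^j}$ and $K_j=e_j^{\nu-1}$, so that $e_{j+1}^\nu=e_j^4$. Define

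$$Mx=x+\sum_{j\ge1}B_{-iK_j,e_j}x-(0,\Lambda),\qquad\Lambda=1+11\sum_{j\ge1}e_j^\nu.$$

Since $e_{j+1}\le e_j/2$, we have $\sum_jK_j\min\{d,e_j\}\lesssim d^\nu$ for all $d>0$. Lemma 1.2 gives (A2) with $m=1$, and $p=0$. On the line $u=0$ the second coordinate of $M$ is negative. Hence $T_n=C$, and all iterates and trial points stay on that line.

Fix a large $j$, and write $e=e_j$ and $K=K_1+\dots+K_j\ge e^{\nu-1}$. Then

$$M(s,0)=(s,\,-Ks-\Lambda)+O(e^4)\qquad\text{for }|s|\le e.$$

Put $k=1/(1+2\bar a)$. We claim that, for a constant $Q$ independent of $j$,

$$\|z-w\|\le Qe^{3-2\nu}\qquad\text{whenever }w=(s,0),\ |s|\le ke.\tag{3.2}$$

If $|s|<e^3$, this follows from $\|z\|\le\|w\|$. Otherwise every trial point has norm at most $e$, and $d=\|w-y\|=a|s|(1+O(e))$. It follows that every trial step $a\le\omega/2$ passes (I), so the accepted step satisfies $a\gtrsim1$. The second coordinate of $c$ then has modulus $aKd+O(e^4)\gtrsim Kd$. By (2.2), $t\lesssim K^{-2}$. The first coordinate of $My$ is $O(e)$, and (3.2) follows.

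Let $N$ be the last index with $\alpha_N\ge4Qe^{3-2\nu}$. By (2.1), $\alpha_N\asymp e^{3-2\nu}$, and $\alpha_n=(1+o(1))\alpha_N$ during the next $\lceil5e/\alpha_N\rceil$ iterations. Write $w_n=(s_n,0)$. In this range, (3.1) and (3.2) give $s_{n+1}\ge s_n+\alpha_N/2$ whenever $|s_n|\le ke$. Hence $|s_n|>ke$ for some $n$ in the range, and for this $n$ we have $\|x_n\|\gtrsim e\asymp\alpha_n^{1/(3-2\nu)}$. Letting $j\to\infty$ completes the proof. □

### 3.2. The sharp lower bound without constraints

In the planar examples, the projection removes the large component of the correction. Without constraints, the same effect can be produced by a coordinate that keeps oscillating. This resembles the zigzag of steepest descent described by Akaike [16]. The oscillation may be unstable, so we select the initial point by the nested interval argument of one-dimensional dynamics.

**Theorem 3.2.** *There are constants $m,H,D>0$ such that, for every sufficiently large $N$, each of the following holds for some problem and initial points satisfying (A1)–(A3) with $C=\mathcal H=\mathbb R^3$:*

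(i) *Algorithm 2.1 satisfies $\max_{N\le n\le2N}\|x_n-p\|\gtrsim\alpha_N^{1/(1+\kappa_1)}$;*

(ii) *the basic method satisfies $\|x_N-p\|\gtrsim N^{-1/\kappa_1}$.*

**Proof.** We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and first prove (i).

*Step 1. A scalar map.* Choose $\xi>0$ such that

$$\ell\omega<\frac{\eta\xi}{2+\eta\xi}<\omega,\qquad k:=\eta(1-\xi)\ne1.$$

Note that $k<2$. The map $g(q)=|\eta/q+(k-1)q|$ has the fixed point $q_*=\sqrt{\eta/(2-k)}$, with

$$g'(q_*)=2k-3,\qquad\frac{\xi q_*^2}{1+q_*^2}=\frac{\eta\xi}{2+\eta\xi}.$$

We can therefore fix a small interval $J=[q_-,q_+]\subset(0,\infty)$, centered at $q_*$, on which $\ell\omega<\xi q^2/(1+q^2)<\omega$ and such that

$$g(J)\subset\operatorname{int}J\quad\text{if }k>1;\qquad g(q_-)>q_+,\ \ g(q_+)<q_-\quad\text{if }k<1.\tag{3.3}$$

Fix $\vartheta>0$ so that (3.3) survives any change of at most $\vartheta$ in the values of $g$.

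*Step 2. A linear operator.* A small number $0<m<\min\{\xi,\omega\}/\bar a$ and a large number $Z_0\ge\max\{1,\xi\}$ will be fixed in Step 3, independently of $N$. Put $e=\alpha_N^{1/(1+\kappa_1)}$.

If $\nu\ge1/2$, let $a=\bar a$ and $Z=e^{\nu-1}$, which exceeds $Z_0$ for large $N$. If $\nu<1/2$, let $Z=Z_0$ and choose a trial value $a\asymp e^{\kappa_0}$. Set

$$\zeta=(\xi+iZ)/a,\qquad K=|\zeta|,\qquad R=Z^2/a.$$

In both cases $K\to\infty$ as $N\to\infty$, and

$$R\asymp e^{-\kappa_1},\qquad a^{-1}\le K\lesssim R,\qquad K(ae)^{1-\nu}\asymp1.\tag{3.4}$$

In particular, $K\alpha_N\lesssim R\alpha_N\asymp e\to0$.

Consider the $m$-strongly monotone operator $M_0(s,f)=(ms,\zeta f)$. For $w=(s,f)$ with $s>0$, put $q=K|f|/(ms)$. A trial step $a'$ passes (I) exactly when

$$a'(m+q^2\operatorname{Re}\zeta)\le\omega(1+q^2).$$

If $a'$ is accepted, then $T=\mathcal H$ and $z=((1-h)s,\Gamma f)$, where

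$$t=\eta a'\,\frac{1-a'm+(1-a'\operatorname{Re}\zeta)q^2}{(1-a'm)^2+|1-a'\zeta|^2q^2},\qquad h=tm(1-a'm),\qquad\Gamma=1-t\zeta(1-a'\zeta).$$

By (2.2), $0\le h\le\bar h:=2\bar am/(1-\omega)$. For small $m$ and large $N$, these formulas give two regimes.

(R1) If $q\in J$, the accepted step is $a$, and $h\asymp1/R$. Moreover $q|\Gamma|\to g(q)$ as $m\to0$ and $Z\to\infty$, uniformly in $q\in J$ and in $a$. This limit holds because $a\zeta(1-a\zeta)/|1-a\zeta|^2\to1$.

(R2) If $q\le K^{-3/2}$, the accepted step is $\bar a$, and we have $t\asymp1$, $h\asymp1$ and $|\Gamma|\gtrsim K^2$.

*Step 3. The first coordinate.* Let $U=2Q_0$, $\bar x=(U,0)$ and $x_0=x_1=(U,A)$, where $A\ge0$ is to be chosen. Run the algorithm with $M_0$ and write $w_n=(s_n,f_n)$. By (3.1),

$$\big|s_{n+1}-(1-\alpha_n)(1-h_n)s_n-U\alpha_n\big|\le U\alpha_n/2.\tag{3.5}$$

Take $\bar h<1$. Then $s_n\ge U\alpha_n/2$ and $s_{n+1}\le4s_n$ for all $n$. Also

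$$\frac{s_{n+1}}{\alpha_{n+1}}\ge(1-\alpha_n)(1-\bar h)\frac{s_n}{\alpha_n}+\frac U2.$$

Hence $s_n\ge U\alpha_n/(4\bar h)$ from some index on, and this index is independent of $N$ and $A$. For such $n$,

$$1-\bar h-\alpha_n\le s_{n+1}/s_n\le1+6\bar h.$$

The second coordinate of (3.1) gives

$$q_{n+1}=(1-\alpha_n)\frac{s_n}{s_{n+1}}\,q_n|\Gamma_n|+O(K\alpha_n).$$

By (R1), we can now fix $m$ so small and $Z_0$ so large that, for all large $N$ and every $A$,

$$n\ge N,\ q_n\in J\quad\Longrightarrow\quad|q_{n+1}-g(q_n)|\le\vartheta.\tag{3.6}$$

*Step 4. Choice of the initial point.* Let $\mathcal A$ be the set of $A\ge0$ for which $q_n\le K^{-3/2}$ for $n<N$ and $q_N\le q_+$. The accepted step is constant in regime (R2). By induction on $n$, the set $\mathcal A$ is therefore compact, and $q_N$ is continuous on it. It contains $A=0$, for which $q_N=0$.

Let $A\in\mathcal A$, and let $\hat f_n$ be the second coordinate of $x_n$. Then $\hat f_{n+1}=(1-\alpha_n)\Gamma_nf_n$ and

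$$|f_n|\ge|\hat f_n|+\theta_n\big(|\hat f_n|-|\hat f_{n-1}|\big).$$

Induction with (R2) shows that $|f_n|\ge|\hat f_n|\ge|\hat f_{n-1}|$ for $n\le N$, and that

$$|f_{n+1}|\gtrsim K^2|f_n|,\qquad q_{n+1}\gtrsim K^2q_n\qquad(n<N).\tag{3.7}$$

Thus $q_n\lesssim K^{-2}$ for $n<N$, so the constraints with $n<N$ are strict on $\mathcal A$. At the right endpoint of the component of $\mathcal A$ containing $0$, we must then have $q_N=q_+$. Consequently $q_N$ maps some compact interval $I_N\subset\mathcal A$ onto $J$.

If $k>1$, then (3.3) and (3.6) give $q_n\in J$ for all $n\ge N$ and all $A\in I_N$.

If $k<1$, suppose that $I_n\subset I_N$ is a compact interval on which $q_N,\dots,q_n\in J$, and that $q_n(I_n)=J$. By (R1), $q_{n+1}$ is continuous on $I_n$. By (3.3) and (3.6), it takes values on both sides of $J$. Hence it maps a compact subinterval $I_{n+1}$ onto $J$. We take $A\in\bigcap_nI_n$.

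In either case we obtain a run that is in regime (R2) for $n<N$ and in regime (R1) for $n\ge N$. Since $q_1\le K^{-3/2}$, Assumption (A3) holds with $D=2U$.

*Step 5. Size of the error.* For $n<N$ we have $h_n\asymp1$, so (3.5) and $\alpha_n/\alpha_{n+1}\to1$ give $s_N\lesssim\alpha_N$. For $n\ge N$ we have $h_n\asymp1/R$, so (3.5) and (2.1) give

$$s_n\lesssim R\alpha_N\asymp e\quad(n\ge N),\qquad s_{N+\lceil R\rceil}\gtrsim R\alpha_N\asymp e.$$

Since $R\asymp e/\alpha_N=o(N)$ and $\|x_n\|\ge s_n-\epsilon_n$, the estimate in (i) holds for this run.

*Step 6. Truncation.* For $n\ge N$ we have $K|f_n|=ms_nq_n\lesssim e$. Hence the second coordinates of $w_n$ and of the trial points with steps at most $a/\ell$ are $O(ae)$. By (3.7), the same bound holds for $w_n$ and $y_n$ when $n<N$. Choose $\rho\asymp ae$ above all these bounds and put

$$M(s,f)=\big(ms,\ mf+B_{\zeta-m,\rho}f\big).$$

By Lemma 1.2 and (3.4), $M$ satisfies (A2) with $H$ independent of $N$. It agrees with $M_0$ at all the points just listed.

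It remains to check that trial steps $a'>a/\ell$ are still rejected for $n\ge N$. When $C=\mathcal H$, test (I) reads

$$\langle Mw-M(w-a'Mw),Mw\rangle\le\omega\|Mw\|^2.$$

The left side is nondecreasing in $a'$ by monotonicity, and the test fails at $a/\ell$. So $M$ and $M_0$ generate the same run, and (i) follows.

For (ii), put $e=N^{-1/\kappa_1}$ in Step 2, so that $R\asymp N$. Start from $x_0=x_1=(e,A)$, where $A$ ranges over the interval on which $q_1\in J$. Now $s_{n+1}=(1-h_n)s_n$ and $q_{n+1}=q_n|\Gamma_n|/(1-h_n)$, so the implication (3.6) holds for all $n\ge1$. The interval argument of Step 4 gives an $A$ with $q_n\in J$ for all $n$. Then $h_n\asymp1/N$, whence $s_n\le e$ and $s_N\gtrsim e$. The truncation is the same as in Step 6. □

### 3.3. The sharp lower bound with constraints

With constraints, (2.4) allows $\|w-y\|$ to be much smaller than the error. The next example uses two skew couplings. The first makes $\|w-y\|$ of order $e^{2-\nu}$, and the second makes $\|Mw-My\|$ as large as Hölder continuity permits at that distance.

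Let $\kappa=2(1-\nu)(2-\nu)$ and $m=\min\{1,\omega/(2\bar a)\}$. For small $e>0$ put $K=e^{\nu-1}$ and $L=K^{2-\nu}$. Then $L^2=e^{-\kappa}$, and both $K/L$ and $L/K^2$ tend to zero with $e$. Write $x=(s,u,v)\in\mathbb R^3$, let $C$ be the $s$-axis, and define

$$Mx=mx+\big(B_1(s,u),0\big)+\big(0,B_2(u,v)\big)-(0,0,\Lambda),\tag{3.8}$$

where $B_1=B_{-iK,\,(2+\bar a)e}$, $B_2=B_{-iL,\,4e/K}$ and $\Lambda>0$. By Lemma 1.2, (A2) holds with $H$ independent of $e$ and $\Lambda$, and $p=0$. Where both truncations are inactive, $M$ is affine with linear part $mI+S$, where

$$S(s,u,v)=(Ku,\ -Ks+Lv,\ -Lu)$$

is skew. We write $v(x)$ for the third coordinate of $x$, and put $r(x)=ms+Ku$.

**Lemma 3.1.** *There are constants $Q_1,Q_2,k_1>0$ with the following property. Put $V(x)=s-Q_1|r(x)|/K$. For every sufficiently small $e$, there are $\vartheta\in(0,e/K]$ and $\Lambda>0$ such that, whenever $\|w\|\le2e$:*

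(a) *$|v(z)|\le\vartheta/(1+2\theta)$;*

(b) *if $|v(w)|\le\vartheta$ and $|r(w)|>e$, then $\|z\|^2\le\|w\|^2-k_1e^2/K^2$;*

(c) *if $|v(w)|\le\vartheta$ and $|r(w)|\le e$, then $|r(z)|\le e-k_1K^2e/L^2$ and $V(z)\ge V(w)-Q_2e/L^2$.*

**Proof.** The case $w=0$ is trivial, so let $w=(s,u,v)\ne0$. The first coordinate of $Mw$ is $r=r(w)$, and the trial points are $y=(s-ar,0,0)$. Thus $a,y,c,\chi$ and

$$\hat z=(\hat s,\hat u,\hat v):=w-\eta\chi c$$

do not depend on $\Lambda$.

We first compare $z$ with $\hat z$. For fixed $e$, the operator $M$ is Lipschitz continuous, so $a$ and $\chi$ are bounded away from zero uniformly in $w$. The normal vector $\mathbf n=w-aMw-y$ differs from $(0,0,a\Lambda)$ by a vector bounded independently of $\Lambda$. We also have $w-tMy=\hat z+\eta\chi\mathbf n$. For large $\Lambda$ this point lies outside $T$, and hence

$$z=\hat z-\frac{\langle\mathbf n,\hat z-y\rangle}{\|\mathbf n\|^2}\mathbf n\ \longrightarrow\ (\hat s,\hat u,0)\qquad(\Lambda\to\infty),\tag{3.9}$$

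uniformly for $\|w\|\le2e$. This gives (a), once $\vartheta$ has been chosen.

To prove (b), assume that $|v|\le e/K$ and $|r|>e$. Then $\|(u,v)\|\le4|r|/K$. Let $a'$ be the largest trial step with $a'|r|\le\bar ae$, so that $a'|r|\ge\ell\bar ae$. The mapping $B_1$ agrees with its skew linear part at $w$ and at the corresponding trial point $y'$. Therefore

$$a'\langle Mw-My',w-y'\rangle\le a'm\|w-y'\|^2+a'\,\frac{44Le}{K}\,\frac{4|r|}{K}\le\frac\omega2\|w-y'\|^2+O\Big(\frac{Le^2}{K^2}\Big).$$

Since $\|w-y'\|\ge\ell\bar ae$ and $L/K^2\to0$, the step $a'$ passes (I). The accepted step is thus at least $a'$, and $d=\|w-y\|\gtrsim e$. As in Lemma 2.2, $\|c\|\lesssim d^\nu$. By (2.2),

$$\chi^2\|c\|^2\gtrsim d^{4-2\nu}\gtrsim e^2/K^2,$$

and (b) follows from (2.3).

To prove (c), assume that $|v|\le e/K$ and $|r|\le e$. Then $|u|\le3e/K$, and both truncations are inactive at $w$ and at the first trial point. So $a=\bar a$ and $c=(bI-\bar aS)(w-y)$, where $b=1-\bar am$. For $v=0$, direct computation gives

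$$t=\eta\bar ab\Big(b^2+\bar a^2K^2+\frac{\bar a^2L^2u^2}{\bar a^2r^2+u^2}\Big)^{-1},\qquad\hat s=s-tm(s-\bar ar),\qquad\hat u=u-t\Big(\frac{bu}{\bar a}+\bar aKr\Big).$$

In particular, $t\gtrsim L^{-2}$ and $\bar aK^2t\le\eta$. Using $Ku=r-ms$, we find

$$r(\hat z)=(1-\bar aK^2t)r+O\big(t|r|+t|s|\big).$$

Now $|1-x|\le1-(1-\eta/2)x$ for $0\le x\le\eta$. With $k_2=(1-\eta/2)\bar a/2$ and small $e$, it follows that

$$|r(\hat z)|\le(1-k_2K^2t)|r|+O(t|s|),\qquad k_2K^2t\le1.\tag{3.10}$$

Since $|r|\le e$ and $|s|\le2e$, this gives $e-|r(\hat z)|\gtrsim K^2e/L^2$.

If $|r|\le|u|$, then $t\lesssim L^{-2}$. Otherwise $m|s|\le(1+K)|r|$. In both cases

$$t|s|\lesssim e/L^2+Kt|r|.\tag{3.11}$$

For any fixed $Q_1$ and small $e$, (3.10) and the formula for $\hat s$ yield

$$V(\hat z)-V(w)\ge-2t|s|-\bar at|r|+Q_1k_2Kt|r|.$$

Choose $Q_1$ so large that the last term absorbs $\bar at|r|$ and the multiple of $Kt|r|$ coming from (3.11). Then $V(\hat z)\ge V(w)-O(e/L^2)$.

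We have proved both inequalities of (c) for $\hat z$ when $v=0$. The map $w\mapsto\hat z$, extended by $0\mapsto0$, is continuous on the compact set $\{\|w\|\le2e,\ |r|\le e,\ |v|\le e/K\}$. Indeed, $w-y$ and $c$ are linear there and $\chi$ is bounded. After relaxing the constants by a fixed factor, both inequalities therefore hold for $|v|\le\vartheta$, if $\vartheta$ is small. Since $r$ and $V$ do not involve the third coordinate, (3.9) transfers them to $z$ for large $\Lambda$, after one more such relaxation. □

**Theorem 3.3.** *Let $\kappa=2(1-\nu)(2-\nu)$ and let $C$ be the first coordinate axis of $\mathbb R^3$. There are constants $m,H>0$ such that, for every sufficiently large $N$, each of the following holds for some operator of the form (3.8) satisfying (A2):*

(i) *with $\bar x=(1,0,0)$ and arbitrary initial points, Algorithm 2.1 satisfies $\max_{N\le n\le2N}\|x_n-p\|\gtrsim\alpha_N^{1/(1+\kappa)}$;*

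(ii) *for some $x_1$ in the unit ball, the basic method satisfies $\|x_N-p\|\gtrsim N^{-1/\kappa}$.*

**Proof.** (i) Define $e$ by $\alpha_N=4Q_2e^{1+\kappa}=4Q_2e/L^2$, and take $\vartheta,\Lambda$ from Lemma 3.1. Suppose, for a contradiction, that $\|x_n\|\le e$ for $N\le n\le2N$.

We only use indices $n\ge N$ with $n-N=O(L^2)$. Since $L^2\asymp e/\alpha_N$, (2.1) shows that they lie below $2N$ and that $\alpha_n=(1+o(1))\alpha_N$. For these indices $\|w_n\|\le2e$. By (a), $|v(w_n)|\le\vartheta$ for $n\ge N+2$.

As long as $|r(w_n)|>e$, part (b) and (3.1) give

$$\|w_{n+1}\|^2\le\|w_n\|^2-k_1e^2/K^2+O(e^2/L^2)\le\|w_n\|^2-k_1e^2/(2K^2).$$

Hence $|r(w_n)|\le e$ occurs within $O(K^2)$ iterations.

For such an $n$, (3.1) and $K\alpha_N\to0$ give $|r(w_{n+1})-r(z_n)|\lesssim\alpha_N=o(K^2e/L^2)$. By (c), the inequality $|r(w_n)|\le e$ therefore persists. Moreover,

$$V(w_{n+1})\ge V(z_n)+(1-o(1))\alpha_N\ge V(w_n)+\alpha_N/2.$$

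On the other hand, $|V(w_n)|\le3e$. This is impossible for more than $12e/\alpha_N=O(L^2)$ consecutive steps, and (i) follows.

(ii) Put $e=(4Q_2N)^{-1/\kappa}$ and $x_1=\frac e2(1,-m/K,0)$. Then $r(x_1)=0$ and $V(x_1)=e/2$, and (2.3) gives $\|x_n\|\le e$ for all $n$. By induction, (a) and (c) apply at every iteration. Thus

$$\|x_N\|\ge V(x_N)\ge e/2-NQ_2e/L^2=e/4.\qquad\square$$

We can now state the exact rates. Let $E_N$ be the supremum of $\sup_{n\ge N}\|x_n-p\|$ over all problems and initial points satisfying (A1)–(A3), with given $m,H,D$ and with $\beta=L_F=\gamma=1$. Let $E_N^0$ be the same supremum restricted to $C=\mathcal H$.

**Corollary 3.1.** *Let $\nu\in(0,1)$ and suppose that (A4) holds. If $m$ is sufficiently small and $H,D$ are sufficiently large, depending on $\nu$ and the parameters, then Algorithm 2.1 satisfies*

$$E_N\asymp\alpha_N^{\min\{\nu,\,1/(2\nu^2-6\nu+5)\}},\qquad E_N^0\asymp\alpha_N^{\min\{\nu,\,1/(3-2\nu)\}}\qquad(N\to\infty).$$

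*For the basic method, $E_N\asymp N^{-1/\kappa_2}$ and $E_N^0\asymp N^{-1/\kappa_1}$. The implied constants may depend on $m,H,D$.*

**Proof.** Combine Theorems 2.1, 3.2 and 3.3, using $E_N\ge E_N^0$ and $\kappa_2=\max\{\kappa_1,2(1-\nu)(2-\nu)\}$. □

**Remark 3.2.** We add some comments on the scope of these results.

(i) The exponents do not depend on $\theta,\sigma,\ell,\mu,\delta$ or $\tau$. Under (A4), neither the inertial term nor the extra parameter $\tau$ of [1] can improve the worst-case order.

(ii) We have $\kappa_2>\kappa_0$ exactly when $\nu>1-1/\sqrt2$, and $\kappa_1>\kappa_0$ exactly when $\nu>1/2$. Both $\kappa_1/\kappa_0$ and $\kappa_2/\kappa_0$ tend to $2$ as $\nu\to1$, in agreement with Example 3.1.

(iii) By the proof of Lemma 2.2, either rule uses $O(\log(1/\varepsilon))$ trials per iteration while $\|w_n-p\|\ge\varepsilon$, for small $\varepsilon$. Counting operator evaluations therefore does not remove the polynomial gap.

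(iv) The lower bounds concern this algorithm, not all first-order methods. The operators in Theorems 3.2 and 3.3 depend on $N$. In Theorem 3.3, $\|Mp\|=\Lambda$ also depends on $N$, as (A1)–(A3) and Theorem 2.1 allow. We do not claim that $\kappa_2$ is sharp when a bound on $\|Mp\|$ is prescribed.

## 4. Conclusions

We determined the worst-case order of the Armijo-type algorithm of Tan and Cho for strongly monotone $\nu$-Hölder lower-level operators, with weights and inertial tolerances satisfying (A4). The lower bounds hold in dimension three and for all admissible stepsize parameters. The inner-product test makes the guarantee polynomially worse than that of the norm test when $\nu>1-1/\sqrt2$, and also without constraints when $\nu>1/2$. For $\nu>1/2$, a polynomial loss occurs on a single planar problem. Tuning the stepsize parameters cannot remove this loss, whereas returning to the norm test restores the rate $O(\alpha_n^\nu)$.
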